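# Deep Learning without Poor Local Minima beyond the Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi (2016) proved that the squared loss of a deep linear network has no poor local minimum, whatever the depth and the widths. Later work covers all differentiable convex losses when the network has no bottleneck. With a bottleneck, the squared loss has been regarded as a lone exception. We show that it belongs to a two-parameter family. For the loss $\sum_i h(\sigma_i^2)$, where $\sigma_i$ are the singular values of the residual matrix, the theorem holds for all depths, widths and data **if and only if $1/h'$ is a polynomial of degree at most two**. The family contains non-convex and bounded losses, including the spectral Cauchy, Geman–McClure and arctangent losses. For each member we prove all four statements of Kawaguchi's theorem without rank or eigenvalue assumptions, and we compute the minimum. For every other $h$, every architecture with a bottleneck has poor local minima on an open set of data. We also classify the smooth, increasing, coercive functions of the residual spectrum that have no poor local minima. They include norms other than the Frobenius norm.

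## 1 Introduction

Deep linear networks are the standard setting for studying the non-convexity that depth introduces. Baldi and Hornik (1989) conjectured, and Kawaguchi (2016) proved, that every local minimum of their squared loss is global. There are two regimes. If no hidden layer is narrower than both the input and the output, the network represents every linear map, and the conclusion holds for every differentiable convex loss. Otherwise the network imposes a rank constraint, and convexity of the loss is not enough. The proofs in this second regime rely on the Pythagorean theorem, which turns least squares into an eigenvalue problem.

We ask for which losses the theorem holds in its full range, with arbitrary widths and arbitrary data. Section 2 answers this question for sums over the singular values of the residual. The positive part rests on an addition formula that replaces the Pythagorean theorem. Section 3 answers it for general functions of the singular values, and for sums over samples.

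## 2 Deep linear networks with separable spectral losses

### 2.1 Model and notation

The data are $X\in\mathbb R^{d_x\times m}$ and $Y\in\mathbb R^{d_y\times m}$. The network has $H\ge1$ hidden layers and weights $W_j\in\mathbb R^{d_j\times d_{j-1}}$, with $d_0=d_x$ and $d_{H+1}=d_y$. Its output and residual are
$$\overline Y=W_{H+1}\cdots W_1X,\qquad R=Y-\overline Y .$$
Put $p=\min(d_1,\dots,d_H)\ge 1$. The network has a *bottleneck* if $p<\min(d_x,d_y)$. When $H=1$, the product $W_H\cdots W_2$ means $I_{d_1}$.

Let $\mathcal X\subseteq\mathbb R^m$ be the row space of $X$, and let $P_V$ denote the orthogonal projector onto a subspace $V$. We write
$$n=\operatorname{rank}X,\qquad r=\operatorname{rank}(YX^T),\qquad \bar p=\min(p,r),\qquad S_0=Y(I-P_{\mathcal X})Y^T .$$

A local minimum is *poor* if it is not global. A *saddle point* is a critical point that is neither a local minimum nor a local maximum. It is *bad* if its Hessian has no negative eigenvalue.

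A *profile* is a continuous function $h$ on $[0,\infty)$ that is $C^2$ with $h'>0$ on $(0,\infty)$. Its loss is
$$\mathcal L_h(W)=\operatorname{tr}h(RR^T).$$
The choice $h(x)=x$ gives the squared loss.

We call $h$ a *Riccati profile* if $q=1/h'$ is a polynomial of degree at most two, that is, if $h^{-1}$ solves a Riccati equation with constant coefficients. Continuity of $h$ at $0$ forces $q(0)>0$. After an affine change of the loss, we may therefore assume
$$q(x)=1+bx+cx^2,\qquad h(x)=\int_0^x\frac{du}{q(u)}. \tag{1}$$
Since $q>0$ on $[0,\infty)$, we have $c\ge0$. The following are examples.

| $q(x)$ | $h(x)$ | Name of the profile |
|---|---|---|
| $1$ | $x$ | squared |
| $1+x$ | $\log(1+x)$ | Cauchy |
| $(1+x)^2$ | $x/(1+x)$ | Geman–McClure |
| $1+x^2$ | $\arctan x$ | arctangent |

### 2.2 Background

**Proposition 2.1** (Kawaguchi, 2016, Theorem 2.3). *Let $h(x)=x$ and $d_y\le d_x$. Suppose that $XX^T$ and $XY^T$ have full rank and that $\Sigma=YX^T(XX^T)^{-1}XY^T$ has distinct eigenvalues. Then the loss is neither convex nor concave, its local minima are global, and its other critical points are saddle points. No saddle point with $\operatorname{rank}(W_H\cdots W_2)=p$ is bad.*

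One line of later work keeps the squared loss. Lu and Kawaguchi (2017) and Zhou and Liang (2018) weakened the assumptions on the data. Achour et al. (2024) characterized the bad saddle points. Venturi et al. (2019) and Lejay et al. (2026) constructed paths of non-increasing loss to global minima.

A second line changes the loss. Laurent and von Brecht (2018) treated all differentiable convex losses in the absence of a bottleneck. Zhang (2019) showed that, for such losses, depth creates no poor local minima unless the two-layer problem already has them. Trager et al. (2020) traced poor local minima to the rank constraint, and singled out the quadratic loss as the one that remains benign under it.

Other results under a rank constraint have a different scope. Some require a nearly isotropic loss with a low-rank optimum (Ge et al., 2017), and others concern covariance fitting (Bréchet et al., 2023). The *global* minimizer is classical for unitarily invariant norms when $X=I$ (Mirsky, 1960), and for $\log\det RR^T$ with general $X$ (Anderson, 1951).

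### 2.3 Results

For a Riccati profile (1), define
$$A=Y^Tq(S_0)^{-1}Y,\qquad B=I_m+c\,Y^TS_0\,q(S_0)^{-1}Y .$$
Then $A\succeq0$ and $B\succ0$. Restrict both quadratic forms to $\mathcal X$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$ relative to $B$. Exactly $r$ of them are positive. For the squared loss, these are the positive eigenvalues of $\Sigma$. Put
$$\ell_k=\operatorname{tr}h(S_0)+\sum_{i>k}h(\lambda_i).$$

**Theorem 2.2** (Loss surface for Riccati profiles). *Let $h$ be a Riccati profile. For arbitrary depth, widths and data, the following hold.*

1. *If $YX^T\ne0$, then $\mathcal L_h$ is neither convex nor concave.*
2. *All local minima are global, and the minimum value is $\ell_{\bar p}$.*
3. *All other critical points are saddle points.*
4. *No saddle point with $\operatorname{rank}(W_H\cdots W_2)\ge\bar p$ is bad.*
5. *Every $W$ is joined to a global minimum by a continuous path along which $\mathcal L_h$ does not increase.*

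**Corollary 2.3** (Effect of depth). *Let $h$ be a Riccati profile. If $H=1$, there is no bad saddle point. If $H\ge2$, the loss values of the bad saddle points are exactly $\ell_0,\dots,\ell_{\bar p-1}$.*

No other profile can be added to Theorem 2.2.

**Theorem 2.4** (Converse). *Let $h$ be a profile that is not a Riccati profile. Fix any depth, any widths with a bottleneck, and any $m\ge d_x+d_y$. Then $\mathcal L_h$ has a poor local minimum for every $(X,Y)$ in some nonempty open set.*

Proposition 2.1 is contained in the case $b=c=0$ of Theorem 2.2. The dividing line between the two theorems is unrelated to convexity. Poor local minima occur for every Schatten norm of finite exponent other than two, and for the convex pseudo-Huber loss given by $h(x)=\sqrt{1+x}$. They also occur for the Welsch profile $1-e^{-x}$. They never occur for the similarly shaped profiles $x/(1+x)$ and $\arctan x$.

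When $c>0$, the profile is bounded. By interlacing of singular values, a corruption of $Y$ of rank $j$ then changes the loss by at most $j\sup h$, however large the corruption is. Theorem 2.2 shows that this kind of robustness is compatible with the absence of poor local minima.

## 3 Deep linear networks with other losses

### 3.1 Model

A loss that is invariant under orthogonal transformations of the outputs and of the samples is a function of the eigenvalues of $RR^T$. For a symmetric function $\Psi$ on $[0,\infty)^{d_y}$, let $\Psi(S)$ be its value at the eigenvalues of $S$, and put
$$\mathcal L_\Psi(W)=\Psi(RR^T).$$
We call $\Psi$ *regular* if it is continuous and, away from the origin, is $C^2$ with positive partial derivatives. At boundary points, this means that $\Psi$ has such an extension to a neighborhood. We call $\Psi$ *coercive* if $\Psi(x,0,\dots,0)\to\infty$ as $x\to\infty$.

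We also consider *sample-wise* losses $\sum_{i=1}^m\rho(R_{\cdot,i})$, where $R_{\cdot,i}$ is the $i$-th column of $R$.

### 3.2 Results

Whether a point is a local or a global minimum depends only on the sublevel sets of the loss. One may therefore try to use a different Riccati profile at each level. The next theorem shows that this works, and that it is the only possibility.

**Theorem 3.1** (Classification of spectral losses). *Let $d_y\ge2$, and let $\Psi$ be regular and coercive. The following are equivalent.*

*(a) For all $d_x$ and $m$, all depths and hidden widths, and all data, $\mathcal L_\Psi$ has no poor local minimum.*

*(b) For every $x_0>0$ there is a polynomial $q$ of degree at most two, positive on $[0,x_0]$, such that $h(x)=\int_0^x du/q(u)$ satisfies*
$$\{s:\Psi(s)=\Psi(x_0,0,\dots,0)\}=\Big\{s\in[0,x_0]^{d_y}:\sum_ih(s_i)=h(x_0)\Big\}. \tag{2}$$

*If (b) fails, then some architecture with $p\le2$ has poor local minima on a nonempty open set of data.*

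**Corollary 3.2** (A convex example). *Let $d_y,m\ge2$. The set $\{R:\det(I+RR^T)\le2\}$ is the unit ball of a norm $\|\cdot\|_\diamond$ that is not a multiple of the Frobenius norm. The loss $\|Y-\overline Y\|_\diamond^2$ has no poor local minimum, for any depth, widths and data.*

The new losses couple the samples. Among sample-wise losses, the quadratic ones do stand alone.

**Proposition 3.3** (Sample-wise losses). *Let $\rho\in C^2(\mathbb R^{d_y})$ satisfy $\nabla\rho(0)=0$ and $\nabla^2\rho(0)\succ0$, and suppose that $\rho$ is not a quadratic polynomial. For every architecture with a bottleneck and every $m\ge d_x+2$, the loss $\sum_i\rho(R_{\cdot,i})$ has poor local minima on a nonempty open set of data.*

## 4 Proof idea and important lemmas

Once the row space $V$ of the output is fixed, the best output is $YP_V$ for every increasing spectral loss. What remains is a function of $V$ on a Grassmannian. For a Riccati profile, we show that this function is an increasing function of the Ritz values of one fixed pair of quadratic forms. For other losses, we choose data for which it has a continuum of minimizers to first order. The second-order term then splits this continuum into two separate wells.

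### 4.1 Notations

For a subspace $V\subseteq\mathcal X$, let $V'$ be its orthogonal complement in $\mathcal X$, and put
$$S_V=Y(I-P_V)Y^T=S_0+YP_{V'}Y^T .$$
Given quadratic forms $A$ and $B\succ0$, the *Ritz values* $\mu_1(U)\ge\mu_2(U)\ge\cdots$ of a subspace $U$ are the eigenvalues of $A|_U$ relative to $B|_U$. The pseudoinverse of $M$ is $M^+$.

Throughout, $\Psi$ is continuous, symmetric and strictly increasing in each variable. This includes $\Psi(s)=\sum_ih(s_i)$ for every profile $h$. By Weyl's monotonicity theorem, $\Psi(S)<\Psi(\tilde S)$ whenever $S\preceq\tilde S$ and $S\ne\tilde S$.

We use the following result of Lewis (1996). If $\Psi$ is differentiable at $s$ and $O$ is orthogonal, then the matrix function $\Psi$ is differentiable at $O\operatorname{diag}(s)O^T$, with gradient $O\operatorname{diag}(\nabla\Psi(s))O^T$. Hence, for regular $\Psi$ and $R\ne0$, the gradient of the loss with respect to the output is
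$$\Gamma=-2GR\qquad\text{with }G\succ0. \tag{3}$$
For a Riccati profile, the loss is analytic and (3) holds everywhere.

### 4.2 Lemmas

**Lemma 4.1** (Reduction to row spaces).

*(a) The outputs of the network are the matrices of rank at most $p$ with rows in $\mathcal X$. If the rows of $\overline Y$ lie in $V$, then*
$$RR^T=S_V+(YP_V-\overline Y)(YP_V-\overline Y)^T. \tag{4}$$

*(b) Fix $W$, and let $V$ be the row space of its output $\overline Y$. For $\tau\in\mathbb R$ and orthogonal $O$ with $O\mathcal X=\mathcal X$, there are weights $W[\tau,O]$, smooth in $(\tau,O)$, with output $(1-\tau)\overline YO^T+\tau YP_{OV}$. They satisfy $W[0,I]=W$.*

*(c) If $W$ is a critical point at which (3) holds, then $\overline Y=YP_V$ and $W[1,I]=W$.*

The next lemma is the key to the positive results. For use in Theorem 3.1, we allow $q$ to be positive only on an interval.

**Lemma 4.2** (Addition formula). *Let $q(x)=1+bx+cx^2=(1+\alpha x)(1+\beta x)$, with $b,c\in\mathbb R$ and $\alpha,\beta\in\mathbb C$, be positive on an open interval $J$ that contains $0$ and the spectrum of $S_0$. Choose $t\ge0$ with $tI+cS_0\succeq0$, taking $t=0$ if $c\ge0$. Put*
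$$A=Y^Tq(S_0)^{-1}Y,\qquad B=I+Y^T(tI+cS_0)q(S_0)^{-1}Y,$$
$$\tilde q(x)=(1+(\alpha-t)x)(1+(\beta-t)x).$$
*Let $\tilde J$ be the largest interval around $0$ on which $\tilde q>0$. Let $h$ and $\tilde h$ be the primitives of $1/q$ and $1/\tilde q$ that vanish at $0$.*

*If the spectrum of $S_V$ lies in $J$, then the Ritz values of $V'$ lie in $\tilde J$, and*
$$\operatorname{tr}h(S_V)=\operatorname{tr}h(S_0)+\sum_i\tilde h\big(\mu_i(V')\big). \tag{5}$$
*In particular, for a Riccati profile, (5) holds for every $V$, with $\tilde h=h$.*

The following facts are classical for the trace of a compression (see Helmke and Moore, 1994).

**Lemma 4.3** (Ritz values). *Let $A$ and $B\succ0$ be quadratic forms on $\mathcal X$, with relative eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $U\subseteq\mathcal X$ have dimension $n-k$.*

*(a) We have $\mu_i(U)\ge\lambda_{k+i}$ for all $i$. Some subspaces attain equality for all $i$, and we call them minimal.*

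*(b) Let $g$ be smooth with $g'>0$ near the Ritz values of $U$. If $U$ is a non-minimal critical point of $\sum_ig(\mu_i)$, then this function has a negative second derivative along some smooth curve through $U$.*

*(c) There is a continuous path from $U$ to a minimal subspace along which no Ritz value increases.*

Depth is handled by a perturbation argument due to Laurent and von Brecht (2018) and Zhang (2019). We include its proof for completeness.

**Lemma 4.4** (Outputs of deficient rank). *Suppose that $\operatorname{rank}\overline Y<\bar p$ and that (3) holds at $W$. Then every neighborhood of $W$ contains a path with constant output from $W$ to a non-critical point. In particular, $W$ is neither a local minimum nor a local maximum.*

The negative results use two further lemmas.

**Lemma 4.5** (Splitting a tie). *Let $f_0,f_1,f_2$ be continuous on a compact metric space, and let $\mathcal K$ be the set of minimizers of $f_0$. Suppose that $f_1|_{\mathcal K}$ has exactly two minimizers $z,z'$, and that $f_2(z)>f_2(z')$.*

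*For every sufficiently small closed ball $N$ around $z$, there is $\eta>0$ with the following property. If $F_\epsilon$ is continuous and $F_\epsilon=f_0+\epsilon(f_1+\eta f_2)+o(\epsilon)$ uniformly, then for all small $\epsilon>0$,*
$$\min_{\partial N}F_\epsilon>\min_NF_\epsilon>F_\epsilon(z'). \tag{6}$$

Now let $s\in(0,\infty)^{d_y}$ have distinct entries, and suppose that $\Psi$ is $C^2$ with positive partial derivatives near $s$. Define
$$q_i=\frac1{\partial_i\Psi(s)},\qquad a_{ij}=q_iq_j\,\partial_i\partial_j\Psi(s),\qquad \gamma_{ij}=\frac{q_i-q_j}{s_i-s_j}\quad(i\ne j).$$
For a symmetric matrix $\Delta$, put
$$\Theta(\Delta)=\sum_{i,j}a_{ij}\Delta_{ii}\Delta_{jj}-\sum_{i\ne j}\gamma_{ij}\Delta_{ij}^2 .$$
Let $\mathcal G_l$ be the set of orthogonal projectors of rank $l$ supported on the first $2l$ coordinates.

**Lemma 4.6** (Test for poor local minima). *Suppose that, for some symmetric $T$, the function $\Theta(P)+\operatorname{tr}(TP)$ has exactly two minimizers on $\mathcal G_l$. If $l\le p\le\min(d_x,d_y)-l$ and $m\ge d_x+d_y$, then $\mathcal L_\Psi$ has a poor local minimum on a nonempty open set of data.*

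### 4.3 Proof sketches of theorems

Complete proofs are in the appendix.

**Theorem 2.2.** By Lemmas 4.1–4.3, a critical point whose output has rank $k$ either has a direction of negative curvature or has loss $\ell_k$. In the second case it is a global minimum unless $k<\bar p$, and then Lemma 4.4 applies.

**Theorem 2.4.** The set $\mathcal G_1$ is a circle. On it, the test of Lemma 4.6 succeeds unless the trapezoid rule integrates $q'$ exactly between $s_1$ and $s_2$. Exactness on all intervals forces $q$ to have degree at most two.

**Theorem 3.1.** Sufficiency follows by applying Lemma 4.2 at the level of a given local minimum. For necessity, the tests on $\mathcal G_1$ and $\mathcal G_2$ force the points $(s_i,q_i)$ to lie on a parabola. The test on $\mathcal G_1$ also forces this parabola to be constant, up to scale, along each level set.

## 5 Conclusion

The absence of poor local minima under a bottleneck is not peculiar to the squared loss. Among separable spectral losses, it characterizes the Riccati profiles. Every regular coercive spectral loss with this property is assembled from level sets of the same type. Essentially the same functions of eigenvalues appear in Warren's (2010) family of equations linking the Monge–Ampère and special Lagrangian equations, although we use no result from that theory.

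Our results describe the loss surface and make no claim about training dynamics. We have not classified non-separable losses that are not coercive, or losses that are neither spectral nor sample-wise.

# Appendix

## A Proofs of the lemmas

### A.1 Proof of Lemma 4.1

(a) Every output has rank at most $p$ and rows in $\mathcal X$. Conversely, such a matrix $M$ equals $(MX^+)X$, and $MX^+$ factors through the first $p$ coordinates of each hidden layer. For (4), write $R=Y(I-P_V)+(YP_V-\overline Y)$. The rows of the first term lie in $V^\perp$, and those of the second lie in $V$.

(b) Define $W[\tau,O]$ by the replacements
$$W_{H+1}\mapsto\big(I+\tau(YO-\overline Y)\overline Y^+\big)W_{H+1},\qquad W_1\mapsto W_1\big(I+X(O^T-I)X^+\big).$$
Since $O$ commutes with $X^+X=P_{\mathcal X}$, the second replacement turns $W_1X$ into $W_1XO^T$. Since $\overline Y^+\overline Y=P_V$, the new output is $\big((1-\tau)\overline Y+\tau YOP_V\big)O^T$, as claimed.

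(c) Put $E=YP_V-\overline Y$. Along $W[\tau,I]$ we have $RR^T=S_V+(1-\tau)^2EE^T$. The derivative of the loss at $\tau=0$ is $-2\operatorname{tr}(GEE^T)$, so $E=0$. Then $(Y-\overline Y)\overline Y^+=E\overline Y^+=0$, which gives $W[1,I]=W$. ∎

### A.2 Proof of Lemma 4.2

Let $O$ be a matrix whose columns are an orthonormal basis of $V'$, and put $E=YO$. Then $S_V=S_0+EE^T$, and the restrictions of the two forms to $V'$ are
$$A_E=E^Tq(S_0)^{-1}E,\qquad B_E=I+E^T(tI+cS_0)q(S_0)^{-1}E\succ0 .$$
Because $\alpha\beta=c$, we have $\alpha(I+\alpha S_0)^{-1}=(\alpha I+cS_0)q(S_0)^{-1}$. Sylvester's determinant identity gives
$$
\begin{aligned}
\frac{\det(I+\alpha S_V)}{\det(I+\alpha S_0)}
&=\det\big(I+\alpha E^T(I+\alpha S_0)^{-1}E\big)\\
&=\det\big(B_E+(\alpha-t)A_E\big)
=\det B_E\prod_i\big(1+(\alpha-t)\mu_i\big).
\end{aligned}\tag{7}
$$
The same identity holds with $\beta$ in place of $\alpha$.

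Both identities remain valid when $E$ is replaced by $\tau E$ with $0\le\tau\le1$. The spectrum of $S(\tau)=S_0+\tau^2EE^T$ stays in $J$, so their left sides never vanish. Hence $\tilde q(\mu_i(\tau))\ne0$ for all $\tau$. Since $\mu_i(\tau)$ is continuous and $\mu_i(0)=0$, it stays in $\tilde J$.

Suppose that $\alpha\ne\beta$. Logarithmic differentiation shows that
$$e^{(\alpha-\beta)h(x)}=\frac{1+\alpha x}{1+\beta x},\qquad e^{(\alpha-\beta)\tilde h(x)}=\frac{1+(\alpha-t)x}{1+(\beta-t)x}.$$
Dividing (7) by its version for $\beta$ therefore yields $e^{(\alpha-\beta)\phi(\tau)}=1$, where
$$\phi(\tau)=\operatorname{tr}h(S(\tau))-\operatorname{tr}h(S_0)-\sum_i\tilde h(\mu_i(\tau)).$$
Thus the continuous function $\phi$ takes values in a discrete set. As $\phi(0)=0$, we get $\phi(1)=0$, which is (5).

If $\alpha=\beta$, then $c=b^2/4\ge0$ and $t=0$. Replace $c$ by $c+\epsilon$, apply the previous case, and let $\epsilon\downarrow0$. ∎

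### A.3 Proof of Lemma 4.3

Choose coordinates on $\mathcal X$ in which $B=I$. Part (a) is Cauchy's interlacing theorem. Equality holds for the span of $n-k$ lowest eigenvectors.

(b) Let $O$ be an orthonormal frame of $U$. The function is $\operatorname{tr}g(O^TAO)$. Its derivative in a direction $\dot O$ with $O^T\dot O=0$ is
$$2\operatorname{tr}\big(g'(O^TAO)\,O^TA\dot O\big).$$
Since $g'(O^TAO)$ is invertible, a critical subspace is invariant under $A$.

If an invariant subspace $U$ is not minimal, there are unit eigenvectors $u\in U$ and $u'\perp U$ with eigenvalues $\lambda>\lambda'$. In an orthonormal eigenbasis of $U$ containing $u$, replace $u$ by $u\cos\tau+u'\sin\tau$. One Ritz value becomes $\lambda-(\lambda-\lambda')\sin^2\tau$, and the others are unchanged. The second derivative at $\tau=0$ is $-2g'(\lambda)(\lambda-\lambda')<0$.

(c) For $z\ne0$, the Rayleigh quotient of $e^{-\tau A}z$ is non-increasing in $\tau$, because its derivative is $-2$ times a variance. By the Courant–Fischer theorem, no Ritz value of $e^{-\tau A}U$ increases.

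The *leading part* of a nonzero vector is its nonzero eigenspace component with the smallest eigenvalue. By Gaussian elimination, $U$ has a basis whose leading parts are linearly independent. As $\tau\to\infty$, the subspace $e^{-\tau A}U$ converges to their span, which is invariant.

From there, perform the rotations of part (b), with $0\le\tau\le\pi/2$, for as long as the subspace is not minimal. Each rotation ends at an invariant subspace with a smaller sum of Ritz values. This sum takes finitely many values on invariant subspaces, so the process stops. ∎

### A.4 Proof of Lemma 4.4

Put $C_i=W_{H+1}\cdots W_{i+1}$ and $F_i=W_i\cdots W_1X$, with $C_{H+1}=I$ and $F_0=X$. The gradient with respect to $W_i$ is $C_i^T\Gamma F_{i-1}^T$. Since $\operatorname{rank}\overline Y<r$, we have $RX^T\ne0$, and so
$$\Gamma X^T\ne0. \tag{8}$$
Let $j\ge1$ be the smallest index for which $C_j$ is injective.

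First treat $i=1,\dots,j-1$ in this order. Suppose that $F_{i-1}\Gamma^T\ne0$, which holds for $i=1$ by (8). Choose $y\ne0$ with $C_iy=0$, and $v$ with $v^TF_{i-1}\Gamma^T\ne0$. Replacing $W_i$ by $W_i+\tau yv^T$ changes neither the output nor any $C_l$. For all but at most one $\tau$, it gives $F_i\Gamma^T\ne0$. After these steps, $E=\Gamma F_{j-1}^T$ is nonzero.

Since $C_j$ is injective and $C_jF_j=\overline Y$, we have $\operatorname{rank}F_i<p\le d_i$ for $j\le i\le H$. Now treat $i=H,\dots,j$ in this order. Suppose that $E^TC_{i+1}\ne0$, which holds for $i=H$. Choose $z\ne0$ with $z^TF_i=0$, and $u$ with $E^TC_{i+1}u\ne0$. Replacing $W_{i+1}$ by $W_{i+1}+\tau uz^T$ changes no $F_l$. For all but at most one $\tau$, it gives $E^TC_i\ne0$.

At the end, the gradient $C_j^TE$ with respect to $W_j$ is nonzero. All the steps can be arbitrarily small, which proves the first claim. Near a local extremum, every point with the same loss is also a local extremum and is therefore critical. This proves the second claim. ∎

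### A.5 Proof of Lemma 4.5

Assume that $\min f_0=0$, and interpret a minimum over the empty set as $+\infty$. Take $N$ so small that $f_2>f_2(z')$ on $N$. For small $\eta>0$, the function $g=f_1+\eta f_2$ satisfies
$$\min_{\partial N\cap\mathcal K}g>g(z)\ge\min_{N\cap\mathcal K}g>g(z').$$
For every closed set $C$, compactness gives
$$\epsilon^{-1}\min_CF_\epsilon=\min_C(f_0/\epsilon+g)+o(1)\longrightarrow\min_{C\cap\mathcal K}g .$$
Apply this to $C=\partial N$, $C=N$ and $C=\{z'\}$. ∎

### A.6 Proof of Lemma 4.6

For small symmetric $E$, the eigenvalues of $\operatorname{diag}(s)+E$ are
$$s_i+E_{ii}+\sum_{j\ne i}\frac{E_{ij}^2}{s_i-s_j}+O(\|E\|^3).$$
With $Q=\operatorname{diag}(q_i)$, Taylor's formula therefore gives
$$\Psi\big(\operatorname{diag}(s)+Q^{1/2}\Delta Q^{1/2}\big)=\Psi(s)+\operatorname{tr}\Delta+\tfrac12\Theta(\Delta)+o(\|\Delta\|^2). \tag{9}$$

Let $D$ be the $d_y\times d_x$ diagonal matrix whose diagonal consists of $2l$ ones, then $p-l$ twos, then zeros. We may assume that $T$ is supported on the first $2l$ coordinates, and we pad it with zeros as needed. Take
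$$X=[\,I_{d_x}\ \ 0\,],\qquad Y=\big[\,\sqrt\epsilon\,Q^{1/2}D(I+\tfrac\epsilon4T)\ \ \ \operatorname{diag}(s)^{1/2}\ \ \ 0\,\big].$$
Identify $\mathcal X$ with $\mathbb R^{d_x}$. For a $p$-dimensional subspace $V\subseteq\mathbb R^{d_x}$, put $\Delta_V=D(I-P_V)D^T$. By (9), uniformly in $V$,
$$\frac{\Psi(S_V)-\Psi(s)}\epsilon=\operatorname{tr}\Delta_V+\frac\epsilon2\Big[\Theta(\Delta_V)+\operatorname{tr}\big(DT(I-P_V)D^T\big)\Big]+o(\epsilon).$$

The minimizers of $\operatorname{tr}\Delta_V$ are the spans of $p$ top eigenvectors of $D^TD$. They are the subspaces
$$V=V_0\oplus\operatorname{span}(e_{2l+1},\dots,e_{p+l}),\qquad V_0\subseteq\mathbb R^{2l},\quad\dim V_0=l .$$
The map $V\mapsto P=\Delta_V$ identifies this set with $\mathcal G_l$, and on it the bracket equals $\Theta(P)+\operatorname{tr}(TP)$.

Let $P_1,P_2$ be the two minimizers of the bracket, and let $V_1,V_2$ be the corresponding subspaces. The function $\operatorname{tr}((P_1-P_2)P)$ is larger at $P_1$ than at $P_2$. So Lemma 4.5 applies once $T$ is replaced by $T+\eta(P_1-P_2)$ in the data. It gives a ball $N$ around $V_1$ and an $\epsilon>0$ with
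$$\min_{V\in\partial N}\Psi(S_V)>\min_{V\in N}\Psi(S_V)>\Psi(S_{V_2}). \tag{10}$$
We take $N$ so small that $D$ is injective on each $V\in N$. For small $\epsilon$, the matrix $D(I+\frac\epsilon4T)$ has the same kernel as $D$. Hence $YP_V$ has rank $p$ for all $V\in N$.

For nearby data, parametrize the subspaces of $\mathcal X$ by $V\mapsto X^TV$. By compactness, both (10) and the rank condition persist on an open set of data.

For such data, let $V_*$ minimize $\Psi(S_V)$ on $N$. It lies in the interior of $N$. Choose weights $W_*$ with output $YP_{V_*}$. All nearby weights have an output of rank exactly $p$, with row space in $N$. By (4), $W_*$ is a local minimum. It is poor because the output $YP_{V_2}$ has smaller loss. ∎

## B Proofs of the results of Section 2

### B.1 Proof of Theorem 2.2

By (4), (5) and Lemma 4.3(a), the least loss of a matrix of rank at most $k$ with rows in $\mathcal X$ is $\ell_k$. We have
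$$\ell_0>\dots>\ell_r=\dots=\ell_n .$$
Hence the minimum of $\mathcal L_h$ is $\ell_{\bar p}$.

Let $W$ be a critical point. Let $V$ be the row space of its output, and put $k=\dim V$. By Lemma 4.1, $\overline Y=YP_V$, and the smooth map $O\mapsto W[1,O]$ sends $I$ to $W$. By (5),
$$\mathcal L_h(W[1,O])=\operatorname{tr}h(S_0)+\sum_ih\big(\mu_i(OV')\big).$$
Every smooth curve of subspaces of $\mathcal X$ through $V'$ has the form $O_\tau V'$, with $O_\tau$ smooth and $O_0=I$. So $V'$ is a critical point of $\sum_ih(\mu_i)$. Lemma 4.3(b) now gives the following alternative:

$(\ast)$ *either the Hessian at $W$ has a negative eigenvalue, or $\mathcal L_h(W)=\ell_k$.*

**Statement 2.** At a local minimum, $(\ast)$ gives $\mathcal L_h(W)=\ell_k$, and Lemma 4.4 gives $k\ge\bar p$. Thus $W$ is a global minimum.

**Statement 1.** If $r\ge1$, the origin is a critical point with loss $\ell_0>\ell_{\bar p}$. Hence the loss is not convex. It is non-constant and bounded below, so it is not concave.

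**Statement 3.** Let $W$ be a critical point that is not a global minimum. By statement 2, it remains to exclude a local maximum. If $\overline Y=0$, then $\bar p\ge1$, and Lemma 4.4 applies. If $\overline Y\ne0$, multiply $W_{H+1}$ by $1+\tau$. By (4), this gives $RR^T=S_V+\tau^2\overline Y\,\overline Y^T$, which has larger loss for every $\tau\ne0$.

**Statement 4.** Put $K=W_H\cdots W_2$. Suppose that $W$ is a bad saddle point with $\operatorname{rank}K\ge\bar p$. By $(\ast)$, we have $k<\bar p\le\operatorname{rank}K$. In particular, (8) holds.

The Hessian is positive semidefinite, so its kernel contains the direction of every line through $W$ on which the loss is constant. It suffices to find such a line along which the gradient has a nonzero derivative.

Since $\operatorname{rank}(W_{H+1}KW_1X)<\operatorname{rank}K$, one of two cases occurs.

- There is $x$ with $Kx\ne0$ and $W_{H+1}Kx=0$. The output is constant along $W_1+\tau xv^T$. The gradient with respect to $W_{H+1}$ has derivative $\Gamma X^Tv(Kx)^T$.
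- There is $y$ with $y^TK\ne0$ and $y^TKW_1X=0$. The output is constant along $W_{H+1}+\tau uy^T$. The gradient with respect to $W_1$ has derivative $K^Ty\,u^T\Gamma X^T$.

By (8), the derivative is nonzero for a suitable $v$ or $u$. This is a contradiction.

**Statement 5.** Let $W$ be arbitrary, with an output of rank $k$ and row space $V$. First follow $W[\tau,I]$ for $0\le\tau\le1$. By (4), the loss does not increase.

Next, write the path of Lemma 4.3(c) as $O_\tau V'$, with $O_\tau$ continuous and $O_0=I$, and follow $W[1,O_\tau]$. By (5), the loss does not increase. The path ends at a point with loss $\ell_k$ and output of rank at most $k$.

If $k\ge\bar p$, this point is a global minimum. Otherwise, follow the path of Lemma 4.4 and then a short segment in the direction of the negative gradient. The loss falls below $\ell_k$, so the new output has rank greater than $k$. After finitely many repetitions we reach a global minimum. ∎

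### B.2 Proof of Corollary 2.3

For $H=1$, the rank condition in statement 4 always holds, so there is no bad saddle point. For any $H$, $(\ast)$ shows that a bad saddle point has loss $\ell_k$ for some $k<\bar p$.

Conversely, let $H\ge2$ and $k<\bar p$. Take an output of rank $k$ with loss $\ell_k$, and realize it by weights $W$ in which every $W_j$ has rank $k$. Fix a direction $\Delta$. The $(k+1)$-th exterior power of each $W_j+\tau\Delta_j$ is $O(|\tau|)$. Exterior powers are multiplicative, so the singular values of the perturbed output satisfy
$$\sigma_1\cdots\sigma_{k+1}=O(|\tau|^{H+1}).$$
The first $k$ of them stay bounded away from zero, so $\sigma_{k+1}=O(|\tau|^3)$.

By truncating the singular value decomposition, we see that the perturbed output is within $O(|\tau|^3)$ of a matrix of rank at most $k$ with rows in $\mathcal X$. Therefore
$$\mathcal L_h(W+\tau\Delta)\ge\ell_k-O(|\tau|^3).$$
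So the gradient at $W$ vanishes and the Hessian is positive semidefinite. Since $\ell_k>\ell_{\bar p}$, statement 3 shows that $W$ is a bad saddle point. ∎

### B.3 Proof of Theorem 2.4

We first compute for a general $\Psi$. The elements of $\mathcal G_1$ are
$$P_\theta=\frac12\begin{pmatrix}1+\cos\theta&\sin\theta\\ \sin\theta&1-\cos\theta\end{pmatrix},\qquad\theta\in\mathbb R/2\pi\mathbb Z .$$
Put
$$\kappa_{ij}=a_{ii}+a_{jj}-2a_{ij}+2\gamma_{ij}. \tag{11}$$
Then $\Theta(P_\theta)$ equals $\frac14\kappa_{12}\cos^2\theta$ plus an affine function of $(\cos\theta,\sin\theta)$. A suitable term $\operatorname{tr}(TP_\theta)$ cancels the affine part. If $\kappa_{12}\ne0$, what remains has exactly two minimizers. Lemma 4.6 with $l=1$ then applies to every architecture with a bottleneck.

Now take $\Psi(s)=\sum_ih(s_i)$ and $q=1/h'$. We have $q_i=q(s_i)$, $a_{ii}=-q'(s_i)$ and $a_{12}=0$, so
$$\kappa_{12}=2\,\frac{q(s_1)-q(s_2)}{s_1-s_2}-q'(s_1)-q'(s_2). \tag{12}$$
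Suppose that this vanishes for all distinct $s_1,s_2>0$. Fix $s_2$, and put
$$e(x)=q(x)-q(s_2)-q'(s_2)(x-s_2).$$
Then $(x-s_2)e'(x)=2e(x)$, so $e$ is a multiple of $(x-s_2)^2$ on $(s_2,\infty)$. As $s_2>0$ is arbitrary, $q$ is a polynomial of degree at most two on $(0,\infty)$. This contradicts the hypothesis. Hence $\kappa_{12}\ne0$ for some $s$ with distinct positive entries. ∎

## C Proofs of the results of Section 3

Write $d=d_y$. In the setting of Theorem 3.1, every ray from the origin in the orthant meets each side of (2) exactly once, and both defining functions increase along the ray. This has two consequences. An inclusion between the two sides of (2) implies equality. Also, (2) implies
$$\Psi(s)<\Psi(x_0,0,\dots,0)\iff s\in[0,x_0]^d\ \text{ and }\ \sum_ih(s_i)<h(x_0). \tag{13}$$

### C.1 Proof of Theorem 3.1: (b) implies (a)

Let $W$ be a local minimum. If $R=0$, it is global, so assume $R\ne0$. Let $V$ be the row space of the output, and put $k=\dim V$. By Lemma 4.1, $\overline Y=YP_V$, and $V$ is a local minimum of $\Psi(S_V)$ among the $k$-dimensional subspaces of $\mathcal X$.

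Choose $x_0$ with $\Psi(x_0,0,\dots,0)=\Psi(S_V)$. Take $q$ from (b), scaled so that $q(0)=1$. It is positive on an open interval $J\supset[0,x_0]$. This interval contains the spectra of $S_V$ and of $S_0\preceq S_V$, so Lemma 4.2 applies.

By (13), $V$ is a local minimum of $\operatorname{tr}h(S_V)$. By (5) and Lemma 4.3(b), $V'$ is minimal.

Suppose that $\Psi(S_{V_1})<\Psi(S_V)$ for some $V_1\subseteq\mathcal X$ of dimension $k$. By (13), the spectrum of $S_{V_1}$ lies in $J$, and $\operatorname{tr}h(S_{V_1})<\operatorname{tr}h(S_V)$. This contradicts (5) and Lemma 4.3(a). By (4), no output of rank at most $k$ has smaller loss than $W$.

Finally, Lemma 4.4 gives $k\ge\min(p,r)$. If $k=p$, we are done. If $k\ge r$, then $YP_{\mathcal X}$ is an output of rank at most $k$. Its loss $\Psi(S_0)$ is a lower bound for all outputs, so $W$ is again a global minimum. ∎

### C.2 Proof of Theorem 3.1: (a) implies (b)

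We assume only that no architecture with $p\le2$ has poor local minima on a nonempty open set of data. The argument then also proves the last sentence of the theorem.

**Step 1: the test on $\mathcal G_1$.** By Section B.3 and the symmetry of $\Psi$, all $\kappa_{ij}$ vanish at every $s$ with distinct positive entries. That is,
$$a_{ij}=\tfrac12(a_{ii}+a_{jj})+\gamma_{ij}\qquad(i\ne j). \tag{14}$$
Consequently,
$$\Theta(\Delta)=\operatorname{tr}\Delta\sum_ia_{ii}\Delta_{ii}+2\sum_{i<j}\gamma_{ij}\big(\Delta_{ii}\Delta_{jj}-\Delta_{ij}^2\big). \tag{15}$$

**Step 2: the points $(s_i,q_i)$ lie on the graph of a polynomial of degree at most two.** This is trivial for $d\le3$, so let $d\ge4$.

For $P\in\mathcal G_2$, take an orthonormal basis $u,v$ of its range and put $\omega=uv^T-vu^T$. Then $P=\omega\omega^T$ and $P_{ii}P_{jj}-P_{ij}^2=\omega_{ij}^2$. The unit vectors
$$x=(\omega_{12}+\omega_{34},\ \omega_{13}-\omega_{24},\ \omega_{14}+\omega_{23}),$$
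$$y=(\omega_{12}-\omega_{34},\ \omega_{13}+\omega_{24},\ \omega_{14}-\omega_{23})$$
give the standard identification of $\mathcal G_2$ with $S^2\times S^2$ modulo $(x,y)\sim(-x,-y)$. Each product $x_iy_j$ is a linear function of $P$. For example,
$$x_1y_1=\tfrac12(P_{11}+P_{22}-P_{33}-P_{44}),\qquad x_1y_2=P_{23}-P_{14},\qquad x_2y_1=P_{23}+P_{14}.$$

By (15), up to an affine function of $P$, we have $\Theta(P)=\sum_{i=1}^3w_i(x_i^2+y_i^2)$, where
$$2w_1=\gamma_{12}+\gamma_{34},\qquad 2w_2=\gamma_{13}+\gamma_{24},\qquad 2w_3=\gamma_{14}+\gamma_{23}.$$
Adding one constant to all the $w_i$ only shifts this function, so we may assume $w_i>0$. For a suitable $T$, the function $\Theta(P)+\operatorname{tr}(TP)$ then equals, up to a constant,
$$(\sqrt{w_1}\,x_1-\sqrt{w_2}\,y_2)^2+(\sqrt{w_2}\,x_2-\sqrt{w_1}\,y_1)^2+w_3(x_3^2+y_3^2).$$

Suppose that $w_1\ne w_2$. The zeros of this function on $S^2\times S^2$ are given by
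$$x_3=0,\qquad x_1^2=\frac{w_2}{w_1+w_2},\qquad x_2^2=\frac{w_1}{w_1+w_2},$$
with $y$ determined linearly by $x$. These four pairs form exactly two points of $\mathcal G_2$. Lemma 4.6, with $l=p=2$ and $d_x=4$, contradicts our assumption.

Therefore $\gamma_{12}-\gamma_{13}=\gamma_{24}-\gamma_{34}$. After division by $s_2-s_3$, this says that the second divided differences of the values $q_i$ at $(s_1,s_2,s_3)$ and at $(s_2,s_3,s_4)$ agree. So the fourth point lies on the polynomial that interpolates the first three. By symmetry, so does every other point.

**Step 3: the case $d\ge3$.** Fix $x_0>0$, and let $\mathcal S$ be the left side of (2). Let $\Omega$ be the part of $\mathcal S$ where $s_1>\dots>s_d>0$. Radial projection onto the simplex shows that $\Omega$ is connected and that its images under permutations are dense in $\mathcal S$.

For $s\in\Omega$, let $\pi_s$ be the polynomial from Step 2, so that $\pi_s(s_i)=q_i(s)$. It is $C^1$ in $s$. Since its degree is at most two, $\gamma_{ij}=\frac12(\pi_s'(s_i)+\pi_s'(s_j))$. With $u_i=\frac12(a_{ii}+\pi_s'(s_i))$, equation (14) gives
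$$a_{ij}=u_i+u_j\quad(i\ne j),\qquad a_{ii}=2u_i-\pi_s'(s_i).$$

A tangent vector to $\Omega$ has the form $\xi_i=q_i\delta_i$ with $\sum_i\delta_i=0$. Differentiating $q_i=1/\partial_i\Psi$ along it, we obtain
$$\partial_\xi q_i=-q_i\sum_ja_{ij}\delta_j=\pi_s'(s_i)\xi_i-q_i\sum_ju_j\delta_j .$$
Differentiating $q_i=\pi_s(s_i)$ instead, we obtain
$$\partial_\xi q_i=\pi_s'(s_i)\xi_i+(\partial_\xi\pi_s)(s_i).$$
Hence the polynomials $\partial_\xi\pi_s$ and $-(\sum_ju_j\delta_j)\pi_s$ agree at $d\ge3$ points, and so they are equal. Since $\Omega$ is connected, all the $\pi_s$ are positive multiples of one nonzero polynomial $q$.

By continuity and symmetry, there is a function $\nu\ge0$ on $\mathcal S$ with $q(s_i)=\nu(s)/\partial_i\Psi(s)$ for all $i$. Where $\nu$ vanishes, every coordinate is a root of $q$. Thus $\nu$ has finitely many zeros. Each $x\in[0,x_0)$ is the first coordinate of infinitely many points of $\mathcal S$, so $q(x)>0$. At the point $(x_0,0,\dots,0)$, the inequality $q(0)>0$ gives $\nu>0$, and hence $q(x_0)>0$.

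Put $h(x)=\int_0^xdu/q(u)$. On $\mathcal S$, the gradient of $\sum_ih(s_i)$ equals $\nu^{-1}\nabla\Psi$. So this function is constant on $\Omega$, and hence on $\mathcal S$. Its value there is $h(x_0)$, which proves (2).

**Step 4: the case $d=2$.** Write the level curve through $(x_0,0)$ as $y=y(x)$. Implicit differentiation gives
$$y'=-\frac{q_2}{q_1},\qquad y''=-\frac{q_2}{q_1^2}(a_{11}+a_{22}-2a_{12}).$$
For $x>y$, the condition $\kappa_{12}=0$ therefore reads
$$y''=-\frac{2y'(1+y')}{x-y}.$$
By continuity, this also holds at $(x_0,0)$.

Let $q$ be the affine function with $q(x_0)=1/\partial_1\Psi(x_0,0)$ and $q(0)=1/\partial_2\Psi(x_0,0)$. It is positive on $[0,x_0]$. Let $h$ be as in (b). By (12), the curve $h(x)+h(y)=h(x_0)$ solves the same differential equation, with the same value and slope at $x_0$. By uniqueness, the two curves agree until they reach the diagonal. By symmetry, they agree everywhere. ∎

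### C.3 Proof of Corollary 3.2

The set $\{\sigma:\sum_i\log(1+\sigma_i^2)\le\log2\}$ lies in the cube $\max_i|\sigma_i|\le1$, on which its defining function is convex. It is therefore the unit ball of a norm that is invariant under permutations and sign changes. By von Neumann's theorem (see Mirsky, 1960), such a norm of the singular values is a matrix norm.

The function $\Psi$ with $\Psi(RR^T)=\|R\|_\diamond^2$ is determined, for $s\ne0$, by
$$\prod_i\big(1+s_i/\Psi(s)\big)=2 .$$
It is coercive, and it is regular by the implicit function theorem. It satisfies (2) with $q(x)=1+x/x_0$, so Theorem 3.1 applies.

Finally, $\Psi(1,0,\dots,0)=1$ and $\Psi(1,1,0,\dots,0)=1+\sqrt2\ne2$. Hence the norm is not a multiple of the Frobenius norm. ∎

### C.4 Proof of Proposition 3.3

A linear change of output coordinates can be absorbed into $W_{H+1}$ and $Y$. We may thus assume $\nabla^2\rho(0)=I$.

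Suppose that $\nabla^2\rho(z)=\chi(z)I$ for all $z$. Then $\partial_i\rho$ depends only on $z_i$, and so does $\chi=\partial_i^2\rho$. Since $d_y\ge2$, the function $\chi$ is constant and $\rho$ is quadratic, contrary to the hypothesis. Hence some Hessian $\Lambda=\nabla^2\rho(z_0)$ is not a multiple of $I$. After a rotation, $\Lambda$ is diagonal with $\Lambda_{11}\ne\Lambda_{22}$.

Take $D$ as in Section A.6, with $l=1$. Put $Z=D-\epsilon T$, where $T$ is a symmetric $2\times2$ block padded with zeros. Use the samples
$$(\delta e_i,\ \delta Ze_i)\quad(1\le i\le d_x),\qquad(\pm\delta\sqrt\epsilon\,e_1,\ z_0),$$
and set any remaining samples to $(0,0)$. As a function of $M=W_{H+1}\cdots W_1$, the loss is a constant plus
$$\delta^2\Big[\tfrac12\|M-Z\|_F^2+\epsilon\,(Me_1)^T\Lambda\,Me_1\Big]+o(\delta^2).$$
This holds uniformly on the compact set $\{M:\operatorname{rank}M\le p,\ \|M\|_F\le2\|D\|_F\}$.

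Subtract the constant, divide by $\delta^2$, and choose $\delta=\delta(\epsilon)$ small enough. The result is $f_0+\epsilon f_1+o(\epsilon)$, where
$$f_0=\tfrac12\|M-D\|_F^2,\qquad f_1=\langle T,M-D\rangle+(Me_1)^T\Lambda\,Me_1 .$$
By the Eckart–Young theorem, the minimizers of $f_0$ are the matrices $P_\theta\oplus2I_{p-1}\oplus0$. On them, for a suitable $T$, the function $f_1$ equals $\frac14(\Lambda_{11}-\Lambda_{22})\cos^2\theta$ plus a constant. It has exactly two minimizers.

Perturb $T$ as in Section A.6, and apply Lemma 4.5 with a ball on which the norm bound is inactive. The inequalities (6) persist for nearby data. They give a non-global local minimum of the loss on the matrices of rank at most $p$. By continuity, any factorization of this matrix is a poor local minimum of the network. ∎
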